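# Certainty Factors for Many Hypotheses: With Rich, Finite-Valued Evidence, Modular Posteriors Come from Finitely Many Hidden Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman characterized the probabilistic interpretations of certainty factors for two hypotheses, assuming smoothness and conditional independence. We extend the characterization to vector certainty factors for any finite number of hypotheses, and we make neither assumption. We assume instead that updating is continuous, that each test has finitely many outcomes, and that every finite combination of outcomes has positive probability. We also assume that the evidence is *rich*, as it is when every sufficiently small certainty factor occurs. Under these assumptions, the posteriors that can be computed modularly are exactly those of log-linear naive Bayes models with a finite *hidden* class variable whose parameters are the vertices of a polytope. The hidden class is the hypothesis itself when there are two hypotheses, and also when every small certainty factor arises from a two-outcome test. With three or more hypotheses, three-outcome tests already admit interpretations that are not functions of likelihood ratios. For general finite tests, the number of hypotheses does not bound the number of hidden classes.

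## Introduction

A certainty factor attaches a fixed change in belief to a piece of evidence, whatever else is known [2]. Heckerman [1] asked when such a calculus agrees with probability theory. For a hypothesis and its negation, he showed that every smooth interpretation has the form

$$\Delta(E,e)=G\big(F(p(\cdot\mid Ee))-F(p(\cdot\mid e))\big), \tag{1}$$

where $e$ is the evidence known before $E$. He then added conditional independence as a requirement and concluded that $F$ is essentially the log odds. Certainty factors are then transformed likelihood ratios. He also observed that his scheme does not accommodate three or more exclusive hypotheses.

With $K$ hypotheses, a change in belief has $K-1$ degrees of freedom, so we allow certainty factors to be vectors. The vector of log-likelihood ratios is one interpretation, and one might expect it to be the only one. We show that it is not (Theorem 1). Our main result determines all the possibilities when updating is continuous, tests are finite-valued, all combinations of outcomes are possible, and the evidence is rich (Theorem 2). Every such posterior arises from a naive Bayes model with finitely many hidden classes.

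No independence, exchangeability, or hidden variable is assumed. For informative two-outcome tests, conditional independence given the hidden class is a consequence of the axioms and richness (Theorem 3). We then give conditions under which the hidden class must be the hypothesis (Theorem 4). Heckerman's conclusion is the one-dimensional case, because a polytope on the line has at most two vertices.

## Previous Work

The closest results are Heckerman's [1, 3]; the first of these uses Hájek's algebraic analysis [4]. Both papers treat scalar updates, and both obtain the likelihood ratio by postulating a connection between modularity and conditional independence. Halpern [9] showed that functional-equation arguments of this general kind can fail in a finite domain. We therefore state our richness assumption explicitly.

For three or more exclusive and exhaustive hypotheses, Johnson [7], following Pednault, Zucker and Muresan [5] and Glymour [6], proved a negative result. If evidence is independent given each hypothesis and given each negation, then at most one piece of evidence can update any one hypothesis. Heckerman and Horvitz [8] discuss the consequences for rule-based systems.

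Cripps [10] and Chauvin [11] characterize broad classes of order-independent updating rules as relabelings of Bayes' rule. These results are analogues of (1). Cripps also recovers Bayes' rule from a martingale condition, in a setting where the likelihoods given the hypothesis are the input to the update. In our setting those likelihoods may change with earlier evidence while the certainty factor stays fixed. The question is which relabelings are the true posteriors of some joint distribution.

Several ideas in the proofs come from elsewhere. Mixtures of exponentials arise in de Finetti theorems with additive sufficient statistics [12, 13] and in the Choquet–Deny theory of convolution equations [14]. Those results start from a condition on the law of the evidence, whereas we constrain only the posterior of the hypothesis. Our use of weak limits to imitate repeated tests is in the spirit of the subsequence principle [15]. Finiteness of the hidden variable is deduced from Ax's theorem [16]. The functions we obtain are, in logarithmic coordinates, toric patches [17] with real exponents. The determinant argument in the proof of Theorem 1(ii) is taken from the study of their injectivity [18, 19].

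## Formal properties of certainty factors

Let $H$ take values in $\{1,\dots,K\}$, where $K\ge2$. Write $\mathcal S$ for the simplex of distributions on this set and $\mathcal S^\circ$ for the strictly positive distributions.

The evidence is a family of *tests* $X_i$, $i\in I$, on the same probability space as $H$. Each test has a finite list of outcomes, and it is *binary* if it has two. An *observation* is an event $\{X_i=x\}$. A *conjunction* is an intersection of finitely many observations on different tests, possibly none. **Throughout, every conjunction is assumed to have positive probability.**

We omit the extreme certainty factors that represent proof and disproof. The axioms of parallel combination in [1] then extend as follows.

**A1.** Certainty factors form a commutative topological group $(\mathcal A,\oplus)$.

**A2 (modularity).** Each observation $E$ has a certainty factor $\Delta(E)$. For a conjunction $E_1\cdots E_n$ with $n\ge0$, and a conjunction $e$ on other tests,
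$$\Delta(E_1\cdots E_n,e)=\Delta(E_1)\oplus\dots\oplus\Delta(E_n).$$

## Requirements of a probabilistic interpretation

Let $p(\cdot\mid e)$ be the distribution of $H$ given $e$, and let $p_0$ be the prior.

**A3.** Every $p(\cdot\mid e)$ lies in $\mathcal S^\circ$. There is a function $f$ with $\Delta(e',e)=f(p(\cdot\mid e'e),p(\cdot\mid e))$, and $f(\cdot,p_0)$ is a homeomorphism from $\mathcal S^\circ$ onto $\mathcal A$.

For $K=2$, the homeomorphism expresses the continuity, order, and endpoint requirements of [1].

A connected, locally Euclidean commutative topological group is a product of a vector group and a torus [20]. Since $\mathcal S^\circ$ is simply connected, there is a topological group isomorphism $G:\mathbb R^{K-1}\to\mathcal A$. Call $w_i(x)=G^{-1}(\Delta(\{X_i=x\}))$ the *weight* of the observation. The *score* $w(e)$ of a conjunction is the sum of its weights. With $F=G^{-1}\circ f(\cdot,p_0)$ and $g=F^{-1}$, the axioms give

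$$p(\cdot\mid e)=g(w(e))\qquad\text{for every conjunction } e. \tag{2}$$

This yields (1). Conversely, (2) gives A1–A3 whenever $g$ is a homeomorphism from $\mathbb R^{K-1}$ onto $\mathcal S^\circ$. The problem is to determine which $g$ can occur.

We solve it in greater generality. A *modular model* consists of $H$, the tests, weights in some $\mathbb R^d$ with $d\ge1$, and a continuous *response* $g:\mathbb R^d\to\mathcal S$ satisfying (2). The model is an *interpretation* if $d=K-1$ and $g$ is a homeomorphism onto $\mathcal S^\circ$.

### Richness of the evidence

Equation (2) constrains $g$ only at scores that occur. A family of tests is *full* if every sufficiently small nonzero vector is the weight of one of its observations. It is *rich* if, after any countable set of tests is removed, every $t\in\mathbb R^d$ is still the score of a conjunction. Richness is the weaker requirement.

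**Lemma 1.** *A full family is rich.*

*Proof.* Suppose each $u$ with $0<|u|<\rho$ is a weight of a test $i(u)$. Let $I_0$ be a countable set of tests, and first let $|t|<\rho/3$.

Choose distinct nonzero vectors $u_1,u_2,\dots$ of norm less than $\rho/3$ that are not weights of tests in $I_0$. Let $T$ be the countable set consisting of $0$ and all weights of tests in $I_0\cup\{i(u_1),i(u_2),\dots\}$. Choose $u$ with $|u|<\rho/3$ so that $u$ and every $t-u_n-u$ lie outside $T$. For some $n$, the vector $t-u_n-u$ is not one of the finitely many weights of $i(u)$. Then $u_n$, $u$ and $t-u_n-u$ are weights of three different tests outside $I_0$.

A general $t$ is a sum of small vectors. Treat them in turn, adding the tests already used to $I_0$. ∎

## Interpretations with a hidden class

Call $g$ *polytopal* if

$$g(t)=\frac1{L(t)}\sum_{j=1}^N a_je^{\theta_j\cdot t}\,v_j,\qquad L(t)=\sum_{j=1}^N a_je^{\theta_j\cdot t}, \tag{3}$$

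where $a_j>0$, $\sum_j a_j=1$, $v_j\in\mathcal S$, and $\theta_1,\dots,\theta_N$ are the distinct vertices of a convex polytope in $\mathbb R^d$. The last condition means that there are vectors $\xi_j$ with $\xi_j\cdot\theta_j>\xi_j\cdot\theta_h$ for all $h\ne j$.

To realize (3), take a hidden variable $Z$ with $p(Z=j)=a_j$, and give $H$ the distribution $v_j$ when $Z=j$. Suppose that positive numbers $c_i(x)$ satisfy

$$\sum_x c_i(x)\,e^{\theta_j\cdot w_i(x)}=1\qquad(j=1,\dots,N). \tag{4}$$

Use the summands as the likelihoods $p(X_i=x\mid Z=j)$, and make $H$ and all the tests mutually independent given $Z$. Then $p(Z=j\mid e)$ is proportional to $a_je^{\theta_j\cdot w(e)}$, so (2) holds. We call this a *hidden-class model*.

**Lemma 2.** *For a polytopal $g$ and any $u\in\mathbb R^d$, there is a test with positive coefficients satisfying (4) whose first outcome has weight $u$. For $|u|\le1$, the weights can be bounded, and the likelihoods bounded away from zero, uniformly in $u$.*

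*Proof.* The matrix $M_{jh}=\exp(s\,\xi_h\cdot(\theta_j-\theta_h))$ tends to the identity as $s\to\infty$. Fix $s$ so large that $M$ is invertible and $M^{-1}\mathbf 1$ has positive entries. For small $c>0$, the vector $\gamma=M^{-1}(1-ce^{\theta_j\cdot u})_j$ also has positive entries. Thus

$$1=ce^{\theta_j\cdot u}+\sum_h\big(\gamma_he^{-s\xi_h\cdot\theta_h}\big)\,e^{\theta_j\cdot s\xi_h}\qquad(j=1,\dots,N).$$

This is (4) with weights $u,s\xi_1,\dots,s\xi_N$. One value of $c$ serves for all $|u|\le1$, and compactness gives the uniform bounds. ∎

## Other probabilistic interpretations

When $Z=H$, the construction is ordinary naive Bayes. With three or more hypotheses it also produces different interpretations.

**Theorem 1.** *Let $K\ge3$.*

*(i) There is an interpretation in which every vector is a weight and every test has at most three outcomes, but the certainty factor is not a function of the likelihood ratios. It contains two binary tests with nonzero weights that are dependent given $H$.*

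*(ii) For every $n$, there is an interpretation in which every vector is a weight and whose response has no representation (3) with fewer than $n$ terms.*

*Proof.* (i) Let $Z=(Z_1,Z_2)$ be uniform on $\{1,\dots,K-1\}\times\{0,1\}$. Put $H=Z_1$ if $Z_1\le K-2$, and $H=K-1+Z_2$ otherwise. Write a score as $t=(t_1,\dots,t_{K-2},\tau)$, and define $\theta_{(k,b)}\cdot t=t_k+b\tau$ with the convention $t_{K-1}=0$. These parameters are the vertices of a prism. The response is a homeomorphism onto $\mathcal S^\circ$, with inverse

$$t_k=\ln\frac{p_k}{p_{K-1}+p_K},\qquad \tau=\ln\frac{p_K}{p_{K-1}}.$$

The arrays $(ce^{\theta_{(k,b)}\cdot w})_{k,b}$ with $c>0$ are exactly the positive $(K-1)\times2$ matrices of rank one. Given $w$, choose $c$ so that all entries are less than $1$, and subtract the array from the all-ones matrix. Call the resulting positive columns $A_0,A_1$. For small $\epsilon>0$,

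$$(A_0\ \ A_1)=\frac{A_0-\epsilon A_1}{1-\epsilon^2}\,(1\ \ \epsilon)+\frac{A_1-\epsilon A_0}{1-\epsilon^2}\,(\epsilon\ \ 1)$$

is a sum of two positive matrices of rank one. So $w$ is a weight of a three-outcome test satisfying (4). Include one such test for every $w$.

Add two binary tests that each report $Z_2$ correctly with probability $2/3$. Their likelihood matrices have rank one. Given $H=1$, both report $1$ with probability $5/18\ne1/4$, so they are dependent.

Now observe a weight $(w_1,\dots,w_{K-2},\sigma)$ after evidence of score $t$. Relative to hypothesis $K-1$, the likelihood ratio is $e^\sigma$ for hypothesis $K$, and

$$e^{w_k}\,\frac{1+e^{\tau+\sigma}}{1+e^\tau}$$

for hypothesis $k\le K-2$. If $\sigma\neq0$, different weights give the same likelihood ratios at different values of $\tau$.

(ii) We may take $n\ge3$. First let $K=3$, and regard $\mathcal S$ as a plane triangle. Let $\theta_1,\dots,\theta_n$ be the vertices of a convex polygon. Let $v_1,\dots,v_n$ be distinct boundary points of the triangle that include its three corners. List both sets counterclockwise, and take equal $a_j$. Then $g$ maps into $\mathcal S^\circ$.

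Put $\pi_j=a_je^{\theta_j\cdot t}/L(t)$. The Jacobian matrix $Dg(t)$ is the covariance matrix of $v$ with $\theta$ under $\pi$. Its determinant equals that of $\sum_j\pi_j\binom{1}{v_j}\binom{1}{\theta_j}^{\!\top}$. By the Cauchy–Binet formula,

$$\det Dg(t)=\sum_{j<h<l}\pi_j\pi_h\pi_l\,
\det\begin{pmatrix}1&1&1\\v_j&v_h&v_l\end{pmatrix}
\det\begin{pmatrix}1&1&1\\\theta_j&\theta_h&\theta_l\end{pmatrix}>0.$$

If $|t|\to\infty$ and $t/|t|$ converges, then $\pi$ concentrates on one vertex or on two adjacent vertices. Each segment joining consecutive $v_j$ lies in the boundary of the triangle, so $g(t)$ approaches that boundary. Thus $g:\mathbb R^2\to\mathcal S^\circ$ is a proper local homeomorphism. It is therefore a covering of a simply connected space, hence a homeomorphism.

For $K>3$, place the polygon in the first two coordinates of $\mathbb R^{K-1}$. For each $k=4,\dots,K$, add a class that gives probability one to $H=k$ and whose parameter is the $(k-1)$st unit vector. The first two coordinates of $t$ then parametrize the distribution of $H$ given $H\le3$. Given those coordinates, $t_{k-1}$ parametrizes $p_k/(p_1+p_2+p_3)$. So $g$ is again a homeomorphism onto $\mathcal S^\circ$. Lemma 2 supplies the tests.

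In a representation with $N$ terms, $\lim_{s\to\infty}g(s\xi)$ takes at most $N$ values for $\xi$ outside finitely many hyperplanes. Our response takes each of $n$ distinct limits on an open cone. Hence $N\ge n$. ∎

## Completeness of the hidden-class scheme

We now show that the construction produces every response of a rich model.

**Theorem 2 (main theorem).** *Let $K\ge2$ and $d\ge1$, and let $g:\mathbb R^d\to\mathcal S$ be continuous. With finite-valued tests and conjunctions of positive probability, the following are equivalent.*

*(a) $g$ is the response of a rich modular model.*

*(b) $g$ is polytopal.*

*(c) $g$ is the response of a hidden-class model with finitely many classes in which every vector is a weight.*

*(d) There is a constant $C$ such that, for every $\eta>0$, $g$ is the response of a modular model with finitely many tests and the following properties. All weights have norm at most $C$. Every conjunction of $n$ observations has probability at least $C^{-n}$. Every point of the unit ball is within $\eta$ of the weight of the first outcome of some test.*

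A rich model has uncountably many tests. Condition (d) shows that the same responses are singled out by finite models.

The main step applies to all events whose probability can be computed from the score. Call an event $B$ *scored* if there are a finite set of tests and a continuous function $g_B$ such that $p(B\mid e)=g_B(w(e))$ whenever $e$ avoids those tests.

**Proposition.** *For a rich family of tests, there are distinct vertices $\theta_1,\dots,\theta_N$ of a polytope and positive numbers $a_j$ with sum $1$ such that:*

*(i) For every scored event $B$, there are $b_j(B)\in[0,1]$ with*

$$g_B(t)=\frac1{L(t)}\sum_j a_j\,b_j(B)\,e^{\theta_j\cdot t}\qquad(t\in\mathbb R^d). \tag{5}$$

*(ii) There is a finite set $J$ of tests whose weights generate a dense subgroup of $\mathbb R^d$, and each $i\in J$ satisfies (4) for some $c_i(x)\ge0$.*

The proof is in the appendix. The $\theta_j$ and $a_j$ do not depend on $B$. From (5) we obtain

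$$p(B)=\sum_j a_jb_j(B),\qquad b_j(B)=\lim_{s\to\infty}g_B(t+s\xi_j)\quad\text{for every }t. \tag{6}$$

*Proof of Theorem 2.* Applying the Proposition to the events $\{H=k\}$ gives (a)⇒(b), with $v_j=\lim_{s\to\infty} g(s\xi_j)\in\mathcal S$. Lemma 2 gives (b)⇒(c). Applied to a finite $\eta$-net of the unit ball, it also gives (b)⇒(d). Lemma 1 gives (c)⇒(a).

Assume (d), and take a model for each $\eta=1/m$. Every test has at most $C$ outcomes. For each $u$ in the unit ball, choose a test in the $m$th model whose first weight is within $1/m$ of $u$. Any finitely many distinct vectors $u$ receive distinct tests for large $m$.

Along a fixed nonprincipal ultrafilter on the positive integers, take the limits of the numbers of outcomes, of the weights, and of the finite joint distributions with $H$. These limiting distributions are consistent. By Kolmogorov's extension theorem, they define $H$ and tests $X_u$, where $X_u$ has first weight $u$. The bounds $C^{-n}$ pass to the limit, and so does (2), because $g$ is continuous. The limiting family is full, so (a) follows from Lemma 1. ∎

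## The assumption of conditional independence

Theorem 2 describes the response. We can also describe the actual joint distribution of the binary evidence. Call a binary test *informative* if its weights are not both zero.

**Theorem 3.** *Consider a rich modular model with injective response. There are a representation (3) and probability distributions $b_{ji}$ such that, for every finite set $S$ of informative binary tests,*

$$p(H=k,\ X_i=x_i\text{ for }i\in S)=\sum_{j=1}^N a_j\,v_{jk}\prod_{i\in S}b_{ji}(x_i). \tag{7}$$

*Thus $H$ and these tests are distributed as variables that are mutually independent given one finite hidden variable.*

*Proof.* Let $i$ be an informative binary test. For any $t$, choose a conjunction $e$ of score $t$ that avoids $i$. Then

$$g(t)=\sum_{x=1}^2p(X_i=x\mid e)\,g(t+w_i(x)). \tag{8}$$

If the two weights were equal, injectivity would make both zero. So the two points $g(t+w_i(x))$ are distinct. The coefficients in (8) sum to one, and are therefore uniquely determined by $t$. They are positive continuous functions, which we denote by $\alpha_{i,x}(t)$. In particular, $\{X_i=x\}$ is scored.

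Let $B$ be the event in (7), with observations $(i_1,x_1),\dots,(i_n,x_n)$ of weights $u_1,\dots,u_n$. By the product rule, $B$ is scored, with

$$g_B(t)=g_k(t+u_1+\dots+u_n)\prod_{r=1}^n\alpha_{i_r,x_r}(t+u_1+\dots+u_{r-1}).$$

Take the representation in the Proposition, and put $b_{ji}(x)=b_j(\{X_i=x\})$. Set $t=s\xi_j$ and let $s\to\infty$. By (6), $b_j(B)=v_{jk}\prod_rb_{ji_r}(x_r)$. The first formula in (6) now gives (7). ∎

## Relationship to the likelihood ratio

**Theorem 4.** *Consider an interpretation. Suppose that either*

*(i) $K=2$ and the tests form a rich family, or*

*(ii) $K$ is arbitrary and the binary tests form a full family.*

*Then the weight of each observation $E$ is a fixed invertible linear function of the vector*

$$\left(\ln\frac{p(E\mid H=k,\,e)}{p(E\mid H=K,\,e)}\right)_{k<K},$$

*for every conjunction $e$ on other tests. Moreover, the informative binary tests are mutually independent given $H$.*

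By Theorem 1(i), for every $K\ge3$ both conclusions fail if "binary" in (ii) is relaxed to "with at most three outcomes."

*Proof.* In case (ii), apply the Proposition and Theorem 3 to the informative binary tests alone, which still form a full family. In case (i), apply them to all the tests.

It suffices to show that the $\theta_j$ are affinely independent. For then $N\le K$. The convex hull of the $v_j$ contains the range $\mathcal S^\circ$ of $g$, so $N=K$ and the $v_j$ are the corners of $\mathcal S$. After relabeling, $g_k(t)=a_ke^{\theta_k\cdot t}/L(t)$. By Bayes' theorem, the displayed log-likelihood ratios are $(\theta_k-\theta_K)\cdot w(E)$, and the vectors $\theta_k-\theta_K$ form a basis. Equation (7) becomes independence given $H$.

In case (i), we have $d=1$ and hence $N\le2$, so affine independence is immediate.

In case (ii), we first extend (4) to every informative binary test. For $i\in J$, equation (4) gives

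$$\sum_xc_i(x)L(t+w_i(x))\,g(t+w_i(x))=L(t)g(t),\qquad \sum_xc_i(x)L(t+w_i(x))=L(t).$$

Uniqueness in (8) yields $\alpha_{i,x}(t)=c_i(x)L(t+w_i(x))/L(t)$. In particular, $c_i(x)>0$.

Now let $h\notin J$ be an informative binary test, with an outcome $y$. Observing $i$ and $h$ in either order gives

$$\alpha_{i,x}(t)\,\alpha_{h,y}(t+w_i(x))=\alpha_{h,y}(t)\,\alpha_{i,x}(t+w_h(y)).$$

So the continuous function $\alpha_{h,y}(t)L(t)/L(t+w_h(y))$ is invariant under translation by every weight of $J$. These weights generate a dense subgroup, so the function is a positive constant $c_h(y)$. Summing over $y$ gives $\sum_yc_h(y)L(t+w_h(y))=L(t)$. Distinct exponentials are linearly independent, so (4) holds for $h$.

Thus, for every small $u\ne0$, there are $u'$ and $c,c'>0$ with $ce^{\theta_j\cdot u}+c'e^{\theta_j\cdot u'}=1$ for all $j$. Equivalently,

$$\theta_j\cdot u'=\psi(\theta_j\cdot u),\qquad \psi(s)=\ln\frac{1-ce^s}{c'}. \tag{9}$$

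The function $\psi$ is strictly concave on its domain.

Suppose the $\theta_j$ are affinely dependent. Take a minimal dependent subset, with relation $\sum\lambda_j\theta_j=0$, $\sum\lambda_j=0$. The relation is unique up to scale, and all its coefficients are nonzero. The subset has at least three points, so we may assume that at least two coefficients are positive. Scale the positive coefficients to have sum $1$.

The value lists of affine functions on this subset are exactly the vectors orthogonal to $\lambda$. We can therefore choose $u$ so that $\theta_j\cdot u$ equals a constant $s_0$ where $\lambda_j<0$, and is nonconstant where $\lambda_j>0$. After scaling, $u$ is small enough for (9). Applying the relation to $u$ and to $u'$ gives

$$\sum_{\lambda_j>0}\lambda_j\,\theta_j\cdot u=s_0,\qquad \sum_{\lambda_j>0}\lambda_j\,\psi(\theta_j\cdot u)=\psi(s_0).$$

This contradicts strict concavity. ∎

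## Discussion

*Would a dense set of certainty factors be enough?*

It would not. Let $U\subset\mathbb R^2$ be a finite symmetric set generating a dense subgroup. The equation $\sum_{u\in U}e^{\theta\cdot u}=2|U|$ defines a strictly convex closed curve $V$. Give a hidden parameter $\theta$ a distribution $\nu$ with support $V$. Given $\theta$, let $H$ have distribution $v(\theta)$, where $K=3$ and $v$ is continuous and injective. Conditionally independently, make repeated draws from $U$ with probabilities $e^{\theta\cdot u}/(2|U|)$.

Group the draws into blocks of lengths $1,2,3,\dots$. Treat each block as a test, with the sum of its draws as the weight. The weights are dense, and the model is modular with

$$g(t)=\frac{\int e^{\theta\cdot t}v(\theta)\,d\nu}{\int e^{\theta\cdot t}\,d\nu}.$$

Every $v(\theta)$ is a limit of $g$ along a ray from the origin. A polytopal function has only finitely many such limits, at most one for each face of its polytope. So this $g$ is not polytopal.

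The restriction to finitely many outcomes is also needed. Take $\theta$ uniform on the unit circle, and take Gaussian observations with mean $\theta$ and identity covariance, each serving as its own weight. The response has the same integral form and is again not polytopal.

*Why does conditional independence cover only informative binary tests?*

A test with more outcomes can report an irrelevant by-product along with its result. By-products that are jointly independent of $H$ and of the original tests leave (2) unchanged, even when they depend on one another. An uninformative binary test can be such a by-product.

## Summary and conclusions

For continuous updating with rich, finite-valued evidence in which every conjunction is possible, modularity forces the posterior into the finite hidden-class form (3), and every function of that form occurs. When the response is injective, the informative binary evidence is conditionally independent given the hidden class. Likelihood ratios give the only rich interpretation for two hypotheses, and the only interpretation for any number of hypotheses when the binary tests form a full family. With three or more hypotheses and three-outcome tests, there are others.

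## Appendix: proof of the Proposition

We use two published results, besides standard facts of analysis.

**Curve selection [21].** If $\theta^0$ is a non-isolated point of the common zero set $V$ of finitely many real analytic functions on $\mathbb R^d$, there is a nonconstant curve $\theta(s)$, analytic at $0$, with $\theta(0)=\theta^0$ and $\theta(s)\in V$ for small $s\ge0$.

**Ax's theorem [16].** If $r\ge1$ and the power series $y_1,\dots,y_r\in s\,\mathbb C[[s]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

### Imitating repeated tests

For tests with the same number of outcomes, use the distance $\max_x|w_i(x)-w_h(x)|$. Write $h_n\to i$ if the $h_n$ are distinct tests, each with the same number of outcomes as $i$, and their distance from $i$ tends to zero.

Call $i$ *recurrent* if, for every outcome $x$ and every event $D\subseteq\{X_i=x\}$ of positive probability, there is a sequence $h_n\to i$ with

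$$\inf_n\,p(D\cap\{X_{h_n}=x\})>0.$$

**Lemma 3.** *All but countably many tests are recurrent.*

*Proof.* For a nonrecurrent $i$, choose an outcome $x$ and an event $D_i$ for which the condition fails. Choose a rational $\delta$ with $0<\delta\le p(D_i)$. There is a positive integer $k$ such that at most $k$ tests $h$ within distance $1/k$ of $i$ satisfy $p(D_i\cap\{X_h=x\})\ge\delta^2/2$. Otherwise we could select the sequence required for recurrence.

Suppose uncountably many tests are nonrecurrent. Then infinitely many share the same number of outcomes and the same $x,\delta,k$, and lie within $1/k$ of one another. Take $n$ of them. Since $D_h\subseteq\{X_h=x\}$, the Cauchy–Schwarz inequality gives

$$n^2\delta^2\le\mathbb E\Big[\Big(\sum_i\mathbf 1_{D_i}\Big)^2\Big]=\sum_{i,h}p(D_i\cap D_h)\le nk+\tfrac12n^2\delta^2.$$

This is false for large $n$. ∎

A random variable $q$ is a *limit observation of weight $u$* if there are distinct tests $h_n$ and outcomes $x_n$ with $w_{h_n}(x_n)\to u$ and $\mathbf 1\{X_{h_n}=x_n\}\to q$ weakly in $L^2$. We may take $0\le q\le1$. A *monomial of weight $t$* is a finite product of limit observations whose weights sum to $t$. Factors may be repeated.

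**Lemma 4.** *Let $B$ be scored and let $q$ be a monomial of weight $t$. Let $z$ be a finite vector of monomials of weight zero. For every bounded Borel function $\varphi$,*

$$\mathbb E[\mathbf 1_B\,q\,\varphi(z)]=g_B(t)\,\mathbb E[q\,\varphi(z)]. \tag{10}$$

*Proof.* We first claim that

$$\mathbb E[\mathbf 1_B\mathbf 1_e\,q]=g_B(w(e)+t)\,\mathbb E[\mathbf 1_e\,q]$$

for every conjunction $e$ avoiding the finite set of tests associated with $B$. Use induction on the number of factors of $q$. With no factors, this is the definition of a scored event. To add a factor, apply the induction hypothesis to $e\cap\{X_{h_n}=x_n\}$. This is an admissible conjunction for large $n$, because the $h_n$ are distinct. Pass to the limit using weak convergence and the continuity of $g_B$.

Taking $e$ empty proves (10) for polynomials $\varphi$. So the image under $z$ of the signed measure $(\mathbf 1_B-g_B(t))\,q\,dp$ has compact support and annihilates all polynomials. It is therefore zero. ∎

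### Choosing finitely many tests

Put $\Bbbk_0=\mathbb Q$. For $l=1,\dots,2d$, make the following choices in order.

1. Choose $t_l\in\mathbb R^d$ whose coordinates are algebraically independent over the countable field $\Bbbk_{l-1}$.
2. By richness and Lemma 3, choose a conjunction $e_l$ of score $t_l$ on a set $S_l$ of recurrent tests disjoint from the earlier sets.
3. Let $\Bbbk_l$ be generated over $\Bbbk_{l-1}$ by the coordinates of all weights of the tests in $S_l$.

Let $J=\bigcup_lS_l$. Since $t_l\in\Bbbk_l^d$, the following property holds.

**(G)** For any choice of $t_l'\in\Bbbk_{l-1}^d$, the coordinates of all the vectors $t_l-t_l'$ are algebraically independent over $\mathbb Q$. In particular, any $d$ of these vectors form a basis of $\mathbb R^d$.

The coordinates of $t_{d+1}$ in the basis $t_1,\dots,t_d$ are algebraically independent. By Kronecker's theorem, the $t_l$ therefore generate a dense subgroup of $\mathbb R^d$.

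### A representation with compact support

Let $Y_0$ be the set of pairs $y=(i,x)$, where $i\in J$ and $x$ is an outcome of $i$. Write $w_y=w_i(x)$. For each $y\in Y_0$, choose conjunctions $e_y^+$ and $e_y^-$ of recurrent tests, with scores $w_y$ and $-w_y$. Choose them on sets of tests disjoint from one another and from $J$. The intersection $D$ of all the $e_l$ and $e_y^\pm$ is a conjunction, so it has positive probability.

Process the tests in this conjunction one at a time. If $i$ has prescribed outcome $x$, apply recurrence to the current event $D$. Pass to a subsequence along which the indicators of all outcomes converge weakly. This gives limit observations $q_{i,x'}$ of weights $w_i(x')$, with

$$\sum_{x'}q_{i,x'}=1,\qquad \mathbb E[\mathbf 1_Dq_{i,x}]>0.$$

Replace $D$ by $D\cap\{q_{i,x}>0\}$, which still has positive probability. At the end, the limit observations of all prescribed outcomes are positive on $D$.

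Let $q_y^\pm$ be the product of the limit observations prescribed by $e_y^\pm$. It is a monomial of weight $\pm w_y$. Hence

$$z_y=q_yq_y^-\qquad\text{and}\qquad z_y'=q_y^+q_y^-$$

have weight zero. On $D$, every $z_y'$ is positive, and $z_y$ is positive whenever $y$ occurs in some $e_l$. So there are $\delta>0$ and a set $Y\subseteq Y_0$, containing every observation of every $e_l$, such that

$$A=\{z_y'\ge\delta\text{ for }y\in Y_0;\quad z_y\ge\delta\text{ for }y\in Y;\quad z_y=0\text{ for }y\in Y_0\setminus Y\}$$

has positive probability. On $A$, every $q_y^-$ is at least $\delta$. Also $q_y\ge\delta$ for $y\in Y$, and $q_y=0$ for $y\in Y_0\setminus Y$.

Define $W:\mathbb R^Y\to\mathbb R^d$ by $Wn=\sum_yn_yw_y$. The group $W\mathbb Z^Y$ contains every $t_l$. It is therefore dense, and $W$ is surjective.

On $A$ we have $q_y^{-1}=q_y^-/z_y$ for $y\in Y$. The functions $\mathbf 1_A$ and $\mathbf 1_A/z_y$ (taken as zero off $A$) are bounded Borel functions of $(z,z')$. Lemma 4 thus applies to negative as well as positive powers:

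$$\mathbb E\Big[\mathbf 1_B\mathbf 1_A\prod_{y\in Y}q_y^{n_y}\Big]=g_B(Wn)\,\mathbb E\Big[\mathbf 1_A\prod_{y\in Y}q_y^{n_y}\Big]\qquad(n\in\mathbb Z^Y).$$

Call a compactly supported probability measure $\mu$ on $\mathbb R^Y$ *representing* if, for every scored $B$, there is a measure $\mu_B$ with $0\le\mu_B\le\mu$ and

$$\int e^{n\cdot\ell}\,d\mu_B(\ell)=g_B(Wn)\int e^{n\cdot\ell}\,d\mu(\ell)\qquad(n\in\mathbb Z^Y). \tag{11}$$

We have shown that the law of $\ell=(\ln q_y)_{y\in Y}$ given $A$ is representing. On its support,

$$\sum_{x:\,(i,x)\in Y}e^{\ell_{i,x}}=1\qquad(i\in J). \tag{12}$$

### Reduction to $d$ dimensions

Let $\mu$ be representing, and let $\zeta\in\ker W$. We construct a representing measure $\mu'$, supported within $\operatorname{supp}\mu$, such that $\zeta\cdot\ell$ is constant on its support.

By Dirichlet's approximation theorem, there are $s_m\to\infty$ and $n_m\in\mathbb Z^Y$ with $n_m-s_m\zeta\to0$. In particular, $Wn_m\to0$. Multiply both $\mu$ and $\mu_B$ by the density $e^{n_m\cdot\ell}/\int e^{n_m\cdot\ell}d\mu$, and call the results $\mu_m$ and $\mu_{B,m}$. They satisfy (11) with $g_B(Wn+Wn_m)$ in place of $g_B(Wn)$.

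Fix a subsequence along which $\mu_m$ converges weakly to a probability measure $\mu'$. For each $B$ separately, take a further subsequence along which $\mu_{B,m}$ converges. The limit is dominated by $\mu'$, and continuity of $g_B$ gives (11). So $\mu'$ is representing, and it does not depend on $B$.

On $\operatorname{supp}\mu$, we have $n_m\cdot\ell=s_m\,\zeta\cdot\ell+o(1)$ uniformly. Hence $\mu'$ is concentrated where $\zeta\cdot\ell$ attains its maximum over $\operatorname{supp}\mu$. This completes the construction.

Apply it successively to the vectors of a basis of $\ker W$. The final measure still satisfies (12) on its support. That support lies in a translate of $(\ker W)^\perp=W^\top\mathbb R^d$. Its points therefore have the form

$$\ell_y=\ell_y^0+\theta\cdot w_y,$$

with $\ell^0$ fixed and $\theta\in\mathbb R^d$ uniquely determined.

Let $\nu$ and $\nu_B\le\nu$ be the resulting measures in the coordinate $\theta$. Cancel $e^{n\cdot\ell^0}$ in (11). Density of $W\mathbb Z^Y$ and continuity then give

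$$\int e^{\theta\cdot t}\,d\nu_B=g_B(t)\int e^{\theta\cdot t}\,d\nu\qquad(t\in\mathbb R^d). \tag{13}$$

Put $c_i(x)=e^{\ell^0_{i,x}}$ for $(i,x)\in Y$, and $c_i(x)=0$ otherwise. By (12), every $\theta\in\operatorname{supp}\nu$ satisfies

$$\sum_xc_i(x)\,e^{\theta\cdot w_i(x)}=1\qquad(i\in J). \tag{14}$$

### Finiteness of the support

Define

$$\Phi_l(\theta)=\prod_{i\in S_l}\sum_xc_i(x)e^{\theta\cdot w_i(x)}=\sum_{u\in U_l}\gamma_{l,u}\,e^{\theta\cdot u},$$

where zero terms are omitted. Then $\gamma_{l,u}>0$ and $t_l\in U_l\subset\Bbbk_l^d$. The support of $\nu$ lies in

$$V=\{\theta:\Phi_1(\theta)=\dots=\Phi_{2d}(\theta)=1\}.$$

We claim that every point of $V$ is isolated. Otherwise, curve selection gives a nonconstant analytic curve $\theta(s)$ in $V$, starting at some $\theta^0$. For $u\in\mathbb R^d$, define the power series

$$y_u=(\theta(s)-\theta^0)\cdot u\in s\,\mathbb R[[s]].$$

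The map $u\mapsto y_u$ is linear and is not zero.

Let $M_l$ be the $\mathbb Q$-span of the $y_u$ with $u\in U_1\cup\dots\cup U_l$, and let $r_l$ be its dimension. Let $\mathbb F_l=\mathbb C(e^y:y\in M_l)$, and let $\tau_l$ be its transcendence degree over $\mathbb C$. Here $r_0=\tau_0=0$. Call the index $l$ *new* if $y_{t_l}\notin M_{l-1}$.

*At least $d+1$ indices are new.* If $l$ is not new, then $y_{t_l-t_l'}=0$ for some $t_l'\in\Bbbk_{l-1}^d$. By (G), $d$ such indices would make $u\mapsto y_u$ vanish on a basis. So at most $d-1$ of the $2d$ indices are not new.

*We have $\tau_l-\tau_{l-1}\le r_l-r_{l-1}$, with strict inequality if $l$ is new.* Put $m=r_l-r_{l-1}$, and choose a basis $\beta_1,\dots,\beta_m$ of a complement of $M_{l-1}$ in $M_l$. Scale this basis so that

$$y_u\in M_{l-1}+\mathbb Z\beta_1+\dots+\mathbb Z\beta_m\qquad(u\in U_l).$$

The field $\mathbb F_l$ is algebraic over $\mathbb F_{l-1}(e^{\beta_1},\dots,e^{\beta_m})$, which gives the inequality. The identity

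$$\sum_{u\in U_l}\gamma_{l,u}\,e^{\theta^0\cdot u}\,e^{y_u}-1=0$$

is a Laurent polynomial relation among $e^{\beta_1},\dots,e^{\beta_m}$ over $\mathbb F_{l-1}$. If $l$ is new, the term with $u=t_l$ contributes to a nonconstant Laurent monomial. The coefficient of that monomial is a nonempty sum of power series with positive constant terms, so it is not zero. The relation is therefore nontrivial, and the inequality is strict.

Write $r=r_{2d}$. Summing over $l$ gives $\tau_{2d}\le r-d-1$, and in particular $r\ge1$. Let $y_1,\dots,y_r$ be a basis of $M_{2d}$. These series lie in the field generated over $\mathbb C$ by the $d$ coordinates of $\theta(s)$. Their exponentials lie in $\mathbb F_{2d}$. Hence

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\le d+\tau_{2d}\le r-1.$$

This contradicts Ax's theorem and proves the claim. The support of $\nu$ is compact, so it is a finite set $\{\theta_1,\dots,\theta_N\}$.

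Finally, $\Phi=\sum_l\Phi_l$ is strictly convex, because its coefficients are positive and its exponents span $\mathbb R^d$. It is constant on $V$. Therefore

$$\nabla\Phi(\theta_j)\cdot(\theta_h-\theta_j)<0\qquad(h\ne j),$$

so every $\theta_j$ is a vertex of the convex hull of the support. Set $a_j=\nu(\{\theta_j\})$ and $b_j(B)=\nu_B(\{\theta_j\})/a_j$. Equation (13) gives part (i) of the Proposition. Equation (14) and the density of the group generated by the $t_l$ give part (ii). ∎
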